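# The Latency Horizon: An Exact Speedup Law for Hierarchical Asynchronous SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Geo-distributed training uses a handful of regions, so its entire benefit is a constant factor, which the existing minimax theory does not resolve. We study this factor for stochastic convex optimization with gradient norm at most $G$, noise variance at most $\sigma^2$, and an inter-region latency of $\tau$ steps. Define $\alpha$ by $\cos^{2\tau}\alpha=\sigma^2/(G^2+\sigma^2)$, and let $A=\min\{\tau\alpha,\pi/2\}$. We prove that the supremum of the asymptotic speedup over one region, taken over all algorithms and all numbers of regions, is exactly $1/\sin^2A$. In particular there is a sharp *latency horizon*, asymptotic to $(\pi^2/4)\sigma^2/G^2$ steps. Below it, finitely many regions give a strict speedup. Beyond it, all other regions together save only a bounded number of steps, however long training lasts. The law is attained by an explicit method with local servers and one global server. The lower bound holds for all randomized algorithms with unlimited bandwidth.

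## 1. Introduction

Large models are increasingly trained in several regions joined by slow links. DiLoCo (Douillard et al., 2023) synchronizes rarely, and Async-Local-SGD (Liu et al., 2024) removes the synchronization barrier. HALoS (Kim et al., 2025) adds a tier. A local parameter server (LPS) in each region keeps training while it exchanges updates with a global parameter server (GPS), and it merges the delayed global model into its own. With four regions, HALoS is reported to be up to 2.1 times faster than Async-Local-SGD.

These results raise three questions. How much can remote regions contribute at a given latency? At what latency do they stop contributing? How should local and global progress be combined? The convergence theorem for HALoS has an error term that does not vanish, and it has no accompanying lower bound. Known minimax rates do not settle the questions either. A rate that is tight up to a universal constant cannot distinguish four regions from one.

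**Our Approach.** We work with exact constants, on convex Lipschitz objectives. Both bounds come from one pair of polynomials $Q,\phi$ of degree less than $\tau$, with $|Q|^2+|\phi|^2=1$ on the unit circle. In the lower bound, $\phi$ describes the signal that all regions learn redundantly, and $Q$ describes the noise that a region has not yet removed by itself. In the upper bound, the zeros of $\phi$ determine the filters applied by the servers. The horizon is the latency at which $Q(1)=0$. At that point a region removes its own noise before any remote information can arrive.

Our contributions are as follows.

- We prove the speedup law $1/\sin^2A$ and locate the latency horizon exactly, for all $G$, $\sigma$ and $\tau$.
- We give a hierarchical asynchronous method that attains the law as the number of regions grows.
- We develop a lower-bound construction that loses no constant factor. It also gives the exact speedup of synchronous training for every number of regions, and the exact first-order cost of a small latency.

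For a fixed number of regions at intermediate latencies, our upper and lower bounds do not coincide.

## 2. Related Work

**Minimax Theory of Distributed Optimization.** Woodworth et al. (2018) introduced the dependency-graph model, of which ours is an instance. Optimal or nearly optimal rates are known for intermittent communication (Woodworth et al., 2021), networks with latencies (Tyurin & Richtárik, 2024), varying worker speeds (Tyurin, 2024), limited bandwidth (Tyurin, 2026) and gossip networks (Kluger et al., 2026). These results hold up to constant or logarithmic factors. They cannot show that a speedup equals one, or locate the latency at which this happens.

**Exact Worst-Case Analysis.** Drori & Teboulle (2016) determined the exact minimax error of sequential, noiseless Lipschitz convex minimization. Drori & Taylor (2020) derive optimal methods by dualizing orthogonality relations between gradients, and this idea underlies our algorithm. Grimmer & Shen (2026) give an exact analysis of sequential SGD on smooth objectives. We know of no earlier exact minimax constant in the presence of both noise and inter-region latency.

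**Delays and Noise Scale.** Our asynchronous baseline is analyzed through inner products of concurrent gradients, following McMahan & Streeter (2014). The ratio $\sigma^2/G^2$ is the worst-case counterpart of the gradient noise scale of McCandlish et al. (2018). Schaipp et al. (2025) give evidence that Lipschitz convex bounds describe some aspects of language model training.

**Tools.** Maxima of linear functions with small offsets and random rotations are standard in lower bounds (Nemirovski & Yudin, 1983; Woodworth & Srebro, 2017). Our addition is to build the possible outcomes of the noise into the objective. The pair $Q,\phi$ is a power-complementary lattice filter with equal angles (Vaidyanathan, 1993). The constant $\cos^\tau(\pi/2\tau)$ appears in the solution by Lachance, Saff & Varga (1979) of Halász's problem on polynomials with a prescribed zero. We prove the properties of $Q$ and $\phi$ that we use.

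## 3. Motivation

We minimize a convex function $F$ using $M$ regions for $T$ steps. In step $t$, region $i$ chooses a point $x_{t,i}$, and its workers return one stochastic subgradient $y_{t,i}$. A region can use its own gradient in the next step, while other regions must wait $\tau\ge1$ steps. Formally, write

$$
(s,j)\prec(t,i)\quad\text{if}\quad (j=i\text{ and }s<t)\quad\text{or}\quad s\le t-\tau .
$$

An *algorithm* chooses each $x_v$ as a measurable function of shared random bits and $\{y_w:w\prec v\}$. Its output is $x_{T+1,1}$. Memory and bandwidth are unlimited. Lower bounds in this model therefore also apply when some regions are slower, some latencies are longer, or bandwidth is finite.

Suppose that a minimizer lies within distance $B$ of the origin. One region running SGD has error at most $B\sqrt{(G^2+\sigma^2)/T}$. The simplest way to use all regions is *plain asynchronous SGD*, $x_v=-\eta\sum_{w\prec v}y_w$. Its guarantee (Appendix D) replaces $G^2+\sigma^2$ by

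$$
G^2+\frac{\sigma^2}{M}+\frac{M-1}{M}(2\tau-2)G^2. \tag{1}
$$

This improves on one region only when $2\tau-2<\sigma^2/G^2$. When the noise scale is large, the optimal method tolerates a latency almost five times longer.

## 4. Optimal Hierarchical Asynchronous SGD

Let $G,\sigma,B>0$. Define $\alpha\in(0,\pi/2)$ and three further angles by

$$
\cos^{2\tau}\alpha=\frac{\sigma^2}{G^2+\sigma^2},\qquad A=\min\Big\{\tau\alpha,\frac\pi2\Big\},\qquad \psi=\arcsin\frac1{\sqrt M},\qquad \Theta=\min\Big\{A+\psi,\frac\pi2\Big\}.
$$

### 4.1 Algorithm

If $\Theta=\pi/2$, we run SGD in one region. Otherwise the servers apply two scalar filters, which are computed before training.

For $1\le j<\tau$, define $\omega_j\in(0,2\pi)$ and $w_j>0$ by

$$
\cos\frac{\omega_j}{2}=\frac{\cos(\pi j/\tau)}{\cos\alpha},\qquad
w_j=\frac{\sin2A}{\tau\sin2\alpha}\cdot\frac{\sin^2(\pi j/\tau)}{\sin^2(\omega_j/2)}. \tag{2}
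$$

For $c>0$ and $0\le l<\tau$, put $\gamma^c_l=c+\sum_jw_j\cos(l\omega_j)$. Let $(p_0,\dots,p_{\tau-1})$ minimize $\sum_{k,k'}\gamma^c_{|k-k'|}p_kp_{k'}$ subject to $p_0=1$, and call the minimum $\kappa(c)$. Extend the sequence to $l\ge\tau$ by $\gamma^c_l=-\sum_{k=1}^{\tau-1}p_k\gamma^c_{l-k}$. Finally, set

$$
c_1=\frac{\cos A\cos\psi}{\cos\Theta},\qquad c_2=\frac{\cos A\sin\psi}{\sin\Theta},\qquad
\lambda_l=\gamma^{c_1}_l,\qquad \mu_l=\gamma_l^{c_2}+c_1-c_2 .
$$

Then $c_1>c_2>0$, and $\lambda_l=\mu_l$ for $l<\tau$.

> **Algorithm 1.** Let $\eta=B\big/\big((c_1-c_2)\sin\Theta\,\sqrt{(G^2+\sigma^2)T}\big)$, and let $X_t=0$ for $t\le0$.
>
> *Global parameter server.* On receiving the gradients of step $t$, form $\bar y_t=\frac1M\sum_iy_{t,i}$ and broadcast
> $$X_t=-\eta\sum_{s\le t}(\mu_{t+\tau-s}-\lambda_{t+\tau-s})\,\bar y_s .$$
>
> *Local parameter server $i$.* In step $t$, merge the delayed global model with local progress:
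> $$x_{t,i}=X_{t-\tau}-\eta\sum_{s<t}\lambda_{t-s}\,y_{s,i}.$$
> Obtain $y_{t,i}$ from the workers and send it to the GPS.
>
> *Output.* Region 1 returns $\frac1T\sum_{t=1}^Tx_{t,1}$.

Here $\tau$ covers the trip to the GPS and back, and no region ever waits. The local filter $\lambda$ decays geometrically, while $\mu$ tends to a positive constant. A gradient therefore acts locally at first and is gradually replaced by the global average. Both filters are rational, so each server needs $O(\tau)$ vectors of state.

### 4.2 Convergence Analysis

We state the assumptions and results here and give the proofs in Appendices A–D.

**Assumption 4.1 (Convexity and bounded gradients).** $F:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz, and it has a minimizer $x_*$ with $\|x_*\|\le B$.

**Assumption 4.2 (Unbiased gradients and bounded variance).** We have $y_v=g(x_v;\xi_v)$ with i.i.d. seeds $\xi_v$. For every $x$, the mean $g(x)=\mathbb E\,g(x;\xi)$ lies in $\partial F(x)$, and $\mathbb E\|g(x;\xi)-g(x)\|^2\le\sigma^2$.

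Define the minimax error

$$
\mathcal E(M,\tau,T)=\sup_d\ \inf_{\text{algorithm}}\ \sup_{F,g}\ \mathbb E\big[F(x_{T+1,1})-F(x_*)\big].
$$

**Theorem 4.3.** *For all $M,\tau,T\ge1$,*

$$
\frac{\sin A}{\sqrt{T+2\tau-1}}\ \le\ \frac{\mathcal E(M,\tau,T)}{B\sqrt{G^2+\sigma^2}}\ \le\ \frac{\sin\Theta}{\sqrt T}.
$$

*The upper bound is achieved by the method of Section 4.1.*

The *speedup* $S_M$ is any limit point of $B^2(G^2+\sigma^2)/\big(T\,\mathcal E(M,\tau,T)^2\big)$ as $T\to\infty$. Our statements hold for every limit point. The next theorem gives $S_1=1$, so $S_M$ compares the time needed by one region and by $M$ regions to reach the same small error.

**Theorem 4.4.** *For all $M,\tau\ge1$,*

$$
\sin^2A+\frac{\cos^2A}{M}\ \le\ \frac1{S_M}\ \le\ \sin^2\Theta. \tag{3}
$$

*Moreover, with $\theta=\sigma^2/(\sigma^2+MG^2)$,*

$$
\frac{M-1}{M}\,G^2\sum_{k=1}^{2\tau-2}\theta^k\ \le\ \frac{G^2+\sigma^2}{S_M}-\Big(G^2+\frac{\sigma^2}{M}\Big)\ \le\ \frac{M-1}{M}\,G^2(2\tau-2). \tag{4}
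$$

Let $\tau_*$ be the least positive integer $\tau$ with $\cos^{2\tau}(\pi/2\tau)\ge\sigma^2/(G^2+\sigma^2)$.

**Corollary 4.5 (Speedup law and latency horizon).** *For every latency,*

$$
\sup_MS_M=\lim_{M\to\infty}S_M=\frac1{\sin^2A}.
$$

*If $\tau<\tau_*$, then $S_M>1$ for every $M>1/\cos^2A$. If $\tau\ge\tau_*$, then $S_M=1$ for every $M$, and*

$$
\mathcal E(M,\tau,T)\ \ge\ \mathcal E(1,1,T+2\tau_*-1)\qquad\text{for all }M\text{ and }T.
$$

*As $\sigma/G\to\infty$, we have $\tau_*\sim(\pi^2/4)\,\sigma^2/G^2$.*

*Proof.* The first claim follows from (3), since $\psi\to0$. If $\tau<\tau_*$, then $A<\pi/2$, and $M>1/\cos^2A$ gives $\Theta<\pi/2$. If $\tau\ge\tau_*$, use the fact that $\mathcal E$ is nondecreasing in the latency. Apply the lower bound of Theorem 4.3 at $\tau_*$, where $A=\pi/2$, and compare it with the upper bound for one region. The last claim follows from $-\log\cos^{2\tau}(\pi/2\tau)\sim\pi^2/(4\tau)$. ∎

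For the discussion, let $\sigma/G\to\infty$ with $\tau G^2/\sigma^2\to\bar\tau$. Thus $\bar\tau$ is the amount of data that a region processes during one latency, in units of the noise scale.

**Influence of latency.** In this limit $\tau\alpha\to\sqrt{\bar\tau}$, and the law becomes

$$
\sup_MS_M=\begin{cases}1/\sin^2\sqrt{\bar\tau}, & \bar\tau<\pi^2/4,\\[2pt] 1, & \bar\tau\ge\pi^2/4.\end{cases}
$$

The benefit of remote regions vanishes at a finite latency, even if there are arbitrarily many of them.

**Influence of the number of regions.** At $\tau=1$, both bounds in (4) are zero. The optimal number of steps for error $\epsilon$ is then $(1+o(1))B^2(G^2+\sigma^2/M)/\epsilon^2$. This is the trade-off between steps and samples proposed by McCandlish et al. (2018), here as a limit on all algorithms. For small latency, (4) gives

$$
\frac1{S_M}=\frac1M+2\Big(1-\frac1M\Big)\bar\tau+O(M\bar\tau^2).
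$$

Plain asynchronous SGD is therefore optimal to first order, and two regions give $S_2=2-4\bar\tau+O(\bar\tau^2)$.

**Influence of the local tier.** Suppose that a region must wait $\tau$ steps even for its own gradients. Appendix D shows that the best speedup is then exactly $(G^2+\sigma^2)/(\tau G^2)$, which tends to $1/\bar\tau$. Below the horizon, the local tier is thus worth a factor $\bar\tau/\sin^2\sqrt{\bar\tau}$. This factor increases from $1$ to $\pi^2/4$.

## 5. Numerical Comparison

The table evaluates the formulas above in the same limit. The row for four regions combines (3) and (4), with intervals rounded outward.

| Latency $\bar\tau$ | 0.01 | 0.1 | 0.5 | 1 | 2 | $\pi^2/4$ |
|---|---|---|---|---|---|---|
| Optimal speedup, $M\to\infty$ | 100.3 | 10.34 | 2.37 | 1.41 | 1.02 | 1 |
| The same, without a local tier | 100 | 10 | 2 | 1 | 0.5 | 0.41 |
| Optimal speedup, $M=4$ | 3.77–3.79 | 2.50–2.84 | 1.12–1.77 | 1.00–1.29 | 1.00–1.02 | 1 |

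## 6. Conclusion

On Lipschitz convex problems, the best possible speedup from geo-distribution is $1/\sin^2A$, and a two-tier asynchronous method attains it. Remote regions can improve the asymptotic speed precisely when the latency is below $\tau_*$.

These are dimension-free worst-case statements, and the hard instances have very large dimension. Algorithm 1 sends one vector per link and step, so it does not address limited bandwidth. The exact speedup for fixed $M$ at intermediate latency remains open, as do the corresponding laws for smooth and non-convex objectives.

## Appendix A. The Extremal Polynomials

In this appendix, $\alpha\in(0,\pi/2)$ is any angle with $A=\tau\alpha\le\pi/2$. Write $C=\cos\alpha$ and define

$$
u_{-1}=0,\qquad u_0=1,\qquad u_{n+1}=C(1+z)u_n-zu_{n-1},
$$

$$
\phi=\sin\alpha\;u_{\tau-1},\qquad Q=Cu_{\tau-1}-zu_{\tau-2}.
$$

For $z=e^{i\omega}$, put $z^{1/2}=e^{i\omega/2}$ and $x=C\cos(\omega/2)$. Then $u_n=z^{n/2}U_n(x)$, where $U_n(\cos\vartheta)=\sin((n+1)\vartheta)/\sin\vartheta$. Direct evaluation and the identity $U_n^2-2xU_nU_{n-1}+U_{n-1}^2=1$ give

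$$
|Q|^2+|\phi|^2=1\ \text{ on }|z|=1,\qquad Q(0)=C^\tau,\qquad Q(1)=\cos A,\qquad \phi(1)=\sin A. \tag{5}
$$

Write $Q=C^\tau-\sum_{l\ge1}q_lz^l$ and $|\phi(e^{i\omega})|^2=\sum_{l\in\mathbb Z}R_{|l|}e^{il\omega}$. Both sequences vanish for $l\ge\tau$. Comparing Fourier coefficients in (5) gives

$$
R_0+\sum_{k\ge1}q_k^2=1-C^{2\tau},\qquad R_l+\sum_{k\ge1}q_kq_{k+l}=C^\tau q_l\quad(l\ge1). \tag{6}
$$

**Lemma A.1.** *The sequences $(R_l)_{l\ge0}$ and $(q_l)_{l\ge1}$ are nonnegative and nonincreasing.*

*Proof.* The case $\tau=1$ is immediate, so let $\tau\ge2$. Put $\zeta=\tan^2\alpha$. Since $\sin\alpha\le\pi/(2\tau)$ and $\cos\alpha\ge1-2\alpha/\pi\ge1-1/\tau$, we have $\zeta(\tau-1)^2\le\pi^2/4$.

With $Y=zX$, the generating function $\sum_nu_nX^n$ equals $\big((1-CX)(1-CY)+XY\sin^2\alpha\big)^{-1}$. Expanding it shows that the coefficient of $z^k$ in $u_{j+k}$ is

$$
K(j,k)=C^{j+k}\sum_{r\ge0}(-\zeta)^r\binom jr\binom kr .
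$$

If $j+k\le\tau-1$, each term is at most $\zeta jk\le\pi^2/16<1$ times the preceding one in absolute value. Hence $K(j,k)\ge0$. The polynomials $Q_m=Cu_{m-1}-zu_{m-2}$ satisfy $Q_1=C$ and $Q_{m+1}=CQ_m-z\sin^2\alpha\,u_{m-1}$. It follows that $q_l\ge0$.

Now fix $0\le l<\tau$, and put $n=\tau-1-l$, $a=2l+1$ and $h=a\sin^2\alpha$. The identity $U_{\tau-1}^2=\sum_{m=0}^{\tau-1}U_{2m}$ gives $R_l=\sin^2\alpha\sum_{k=0}^nK(k+2l,k)$. For $r\ge1$,

$$
\binom{k+a}{r}\binom{k+1}{r}-\binom{k+a+1}{r}\binom kr=\frac ar\binom{k+a}{r-1}\binom k{r-1}.
$$

Therefore

$$
R_l-R_{l+1}=C^{2l}\sin^2\alpha\,\Big(1-h\sum_{k=0}^{n-1}C^{2k}E_k\Big),\qquad
E_k=\sum_{r\ge0}\frac{(-\zeta)^r}{r+1}\binom{k+a}{r}\binom kr .
$$

For $k<n$, let $y=\zeta k(k+a)$. Then $hk\le y\le\pi^2/4$, because $k+a/2<\tau-1$. The terms of $E_k$ decrease in absolute value from $r=1$ onward, so $E_k\le e(y):=1-y/2+y^2/12$. The function $e$ is positive and decreasing on $[0,3]$. Thus $C^{2k}E_k\le e(hk)$.

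Since $2\tau=a+2n+1$, the quantity $v=hn$ satisfies

$$
v\le\frac{\pi^2an}{(a+2n+1)^2}\le\frac{\pi^2n}{4(2n+1)}<1.234 .
$$

On $[0,1.234]$ we have $e(y)\le1-0.39y$. So for $n\ge1$,

$$
h\sum_{k<n}e(hk)\le v-0.195\,(1-1/n)\,v^2 ,
$$

and the right side is increasing in $v$ on this range. It is less than $1$ in each of the following cases.

- For $n\le2$, we have $v<1$.
- For $n=3,4$, it is at most $1.1-0.13\cdot1.1^2<1$.
- For $n\ge5$, it is at most $1.234-0.156\cdot1.234^2<1$.

For $n=0$ the sum is empty. Hence $R$ is nonincreasing, and it is nonnegative because $R_\tau=0$.

Finally, (6) gives $C^\tau(q_l-q_{l+1})=R_l-R_{l+1}+\sum_{k\ge1}q_k(q_{k+l}-q_{k+l+1})$. Downward induction on $l$ shows that $q$ is nonincreasing. ∎

**Lemma A.2.** *Suppose that $A<\pi/2$, and let $W=\sum_jw_j$. For every $c>0$, the matrix $(\gamma^c_{|k-k'|})_{0\le k,k'<\tau}$ is positive definite, and*

$$
C^{2\tau}\kappa(c)\ \ge\ W+2\cos^2A-\frac{\cos^2A}{c}.
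$$

*Proof.* Since $\alpha<\pi/\tau$, the points $z_j=e^{i\omega_j}$ in (2) exist, are distinct, and differ from $1$. They are the $\tau-1$ zeros of $\phi$. On the coefficients of a real polynomial $P$ of degree less than $\tau$, the quadratic form equals $cP(1)^2+\sum_jw_j|P(z_j)|^2$. This is positive for $P\ne0$.

Expand $P/((z-1)\phi)$ in partial fractions and set $z=0$:

$$
\frac{P(0)}{\phi(0)}=\frac{P(1)}{\sin A}+\sum_j\frac{P(z_j)}{z_j(z_j-1)\phi'(z_j)} .
$$

At $x=\cos(\pi j/\tau)$ we have $U_{\tau-2}(x)=(-1)^{j+1}$ and $U_{\tau-1}'(x)=(-1)^{j+1}\tau/\sin^2(\pi j/\tau)$. Consequently $Q(z_j)=(-1)^jz_j^{\tau/2}$, and

$$
z_j(z_j-1)\phi'(z_j)=Q(z_j)\,\tau C\sin\alpha\,\frac{\sin^2(\omega_j/2)}{\sin^2(\pi j/\tau)}=Q(z_j)\,\frac{\sin A\cos A}{w_j}.
$$

Since $|Q(z_j)|=1$, the expression $P(1)\cos A+\sum_jw_j\overline{Q(z_j)}P(z_j)$ depends only on $P(0)$. If $P(0)=C^\tau$, it equals its value at $P=Q$, which is $\cos^2A+W$. For such $P$,

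$$
\begin{aligned}
cP(1)^2+\sum_jw_j|P(z_j)|^2&\ge2P(1)\cos A-\frac{\cos^2A}{c}+\sum_jw_j\big(2\operatorname{Re}\overline{Q(z_j)}P(z_j)-1\big)\\
&=W+2\cos^2A-\frac{\cos^2A}{c}.
\end{aligned}
$$

The minimum of the left side over such $P$ is $C^{2\tau}\kappa(c)$. ∎

## Appendix B. Proof of the Upper Bound in Theorem 4.3

Rescale so that $G^2+\sigma^2=1$. Then $\sigma=\cos^\tau\alpha$. The case $\Theta=\pi/2$ is the standard SGD bound, which is (1) with $M=1$. So assume $\Theta=A+\psi<\pi/2$.

We use the following classical fact about Bernstein–Szegő extension (Simon, 2005, Section 1.7). Let $\gamma_0,\dots,\gamma_{\tau-1}$ define a positive definite real symmetric Toeplitz matrix. Define $p$, $\kappa$ and the extended sequence $\gamma$ as in Section 4.1. Then $P(z)=\sum_kp_kz^k$ has no zero in $|z|\le1$, and the numbers $\gamma_{|l|}$ are the Fourier coefficients of $\kappa/|P|^2$.

Write $1/P=\sum_{k\ge0}h_kz^k$, so that $h_0=1$. For vectors $v_1,\dots,v_T$, Parseval's identity gives

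$$
\Gamma_c(v):=\sum_{s,t}\gamma^c_{|s-t|}\langle v_s,v_t\rangle=\kappa(c)\sum_{t\ge1}\Big\|\sum_{s\le\min\{t,T\}}h_{t-s}v_s\Big\|^2 .
$$

Let $\mathcal F_t$ be generated by the seeds of steps $1,\dots,t$. If $v$ is adapted and square integrable, it follows that

$$
\mathbb E\,\Gamma_c(v)\ \ge\ \kappa(c)\sum_{t\le T}\mathbb E\big\|v_t-\mathbb E[v_t\mid\mathcal F_{t-1}]\big\|^2. \tag{7}
$$

Put $d_{t,i}=y_{t,i}-\bar y_t$. Because $\lambda_l=\mu_l$ for $l<\tau$, Algorithm 1 satisfies

$$
x_{t,i}=-\eta\sum_{s<t}\big(\lambda_{t-s}d_{s,i}+\mu_{t-s}\bar y_s\big).
$$

Using $\sum_id_{t,i}=0$ and $\lambda_0=\mu_0$, we obtain

$$
\frac1M\sum_{t,i}\langle y_{t,i},x_{t,i}\rangle=\frac\eta2\Big[\frac{\lambda_0}{M}\sum_{t,i}\|y_{t,i}\|^2-\frac1M\sum_i\Gamma_{c_1}(d_{\cdot,i})-\Gamma_{c_2}(\bar y)-(c_1-c_2)\Big\|\sum_t\bar y_t\Big\|^2\Big]. \tag{8}
$$

Let $\sigma_t^2=\frac1M\sum_i\mathbb E\|y_{t,i}-g(x_{t,i})\|^2\le\sigma^2$. The noises of step $t$ are independent given $\mathcal F_{t-1}$. Hence the expected conditional variance of $\bar y_t$ is $\sigma_t^2\sin^2\psi$. That of $d_{t,i}$, averaged over $i$, is $\sigma_t^2\cos^2\psi$. By (7), the expectation of the first three terms in the bracket of (8) is at most

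$$
\sum_t\Big[\lambda_0G^2+\sigma_t^2\big(\lambda_0-\kappa(c_1)\cos^2\psi-\kappa(c_2)\sin^2\psi\big)\Big].
$$

The coefficient of $\sigma_t^2$ is nonnegative, since $\kappa(c)\le c+W$ and $\lambda_0=c_1+W$. Replace $\sigma_t^2$ by $\sigma^2$ and apply Lemma A.2. Each summand is then at most

$$
c_1-2\cos^2A+\cos^2A\Big(\frac{\cos^2\psi}{c_1}+\frac{\sin^2\psi}{c_2}\Big)=c_1-\cos^2A=(c_1-c_2)\sin^2\Theta .
$$

Both equalities follow from $\cos\psi\cos\Theta+\sin\psi\sin\Theta=\cos A$.

Put $\eta'=\eta(c_1-c_2)$. We have $-\langle\sum_t\bar y_t,x_*\rangle\le\frac{\eta'}2\|\sum_t\bar y_t\|^2+\frac{B^2}{2\eta'}$. Adding this to (8) gives

$$
\frac1M\,\mathbb E\sum_{t,i}\langle y_{t,i},x_{t,i}-x_*\rangle\le\frac{B^2}{2\eta'}+\frac{\eta'T\sin^2\Theta}{2}=B\sqrt T\sin\Theta .
$$

By unbiasedness and convexity, the left side is at least $\frac1M\sum_{t,i}\mathbb E[F(x_{t,i})-F(x_*)]$. The regions are exchangeable, so Jensen's inequality for the average iterate of region 1 completes the proof. ∎

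## Appendix C. Proof of the Lower Bound in Theorem 4.3

Let $\nu_k$ bound the number of gradients from step $t-k$ that are available to a query in step $t$. In our model, $\nu_k=1$ for $k<\tau$ and $\nu_k=M$ for $k\ge\tau$. The next lemma uses only these bounds and the transitivity of $\prec$.

**Lemma C.1.** *Let $(R_l)_{l\ge0}$ and $(q_l)_{l\ge1}$ be nonnegative and nonincreasing. Suppose that the kernel $R_{|s-t|}$ is positive semidefinite and that $\rho=\sum_{l\in\mathbb Z}R_{|l|}$ lies in $(0,\infty)$. Put $\Lambda_l=\sum_{k\ge1}\nu_kq_kq_{k+l}$, and suppose that*

$$
R_0+\Lambda_0\le G^2,\qquad R_l+\Lambda_l\le\sigma q_l\quad(l\ge1). \tag{9}
$$

*Then, for every integer $L\ge0$,*

$$
\mathcal E(M,\tau,T)\ \ge\ \epsilon:=\frac{B\sum_{|l|\le L}R_{|l|}}{\sqrt{\rho\,(T+1+2L)}} .
$$

*In particular, $(G^2+\sigma^2)/S_M\ge\rho$.*

*Proof.* The objective will be a maximum of linear pieces. For every history of answers, some piece is orthogonal to all of them, and no query can activate a piece that belongs to a later step.

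**Step 1: Signal vectors.** Choose vectors $m_t$, for $1-L\le t\le T+1+L$, with $\langle m_s,m_t\rangle=R_{|s-t|}$. Their sum $\Sigma$ satisfies $\|\Sigma\|^2\le\rho(T+1+2L)$. Hence $p_*=-B\Sigma/\|\Sigma\|$ satisfies

$$
\langle m_t,p_*\rangle\le-\epsilon\qquad(1\le t\le T+1).
$$

Since $\|m_t\|\le G$, this also shows that $\epsilon\le GB$.

**Step 2: Pieces and noise atoms.** Let $N=MT$, and let $D$ be a large integer. We define *pieces* and *atoms* by induction on $t=1,\dots,T+1$. An atom $a$ born at time $t$ carries weights $b_{t'}(a)\ge0$ for all $t'>t$.

A piece is a pair $J=(t,Z)$, where $Z$ is a set of at most $N$ atoms born before $t$ such that

$$
\sum_{a\in Z}b_t(a)\,b_{t+l}(a)\le\Lambda_l\qquad\text{for all }l\ge0. \tag{10}
$$

Each such piece gives birth at time $t$ to $D$ atoms $(J,1),\dots,(J,D)$, with weights

$$
b_{t'}(J,j)=\frac1\sigma\Big(R_{t'-t}+\sum_{a\in Z}b_t(a)\,b_{t'}(a)\Big). \tag{11}
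$$

There are finitely many pieces and atoms. Replacing $Z$ by a subset yields another piece. By induction, the weights of each atom are nonincreasing in $t'$. By (9) and (10), an atom born at time $t$ has $b_{t'}\le q_{t'-t}$.

Assign orthonormal vectors $n_a$ to the atoms, orthogonal to all the $m_t$. Let $H$ be the span of all these vectors. For $J=(t,Z)$, define

$$
g_J=m_t-\sum_{a\in Z}b_t(a)\,n_a,\qquad \bar n_J=\frac1D\sum_{j=1}^Dn_{(J,j)},\qquad k(J)=(N+1)t+|Z| .
$$

Then $\|g_J\|^2\le R_0+\Lambda_0\le G^2$ and $\|\bar n_J\|=D^{-1/2}$.

**Step 3: The instance.** Fix $\chi\in(0,1)$ and $\delta>0$, and put $B'=4B/(1-\chi)$. Take $D$ so large that

$$
\chi\big(G+\sigma D^{-1/2}\big)\le\tfrac{1+\chi}{2}\,G,\qquad (G+\sigma)B'D^{-1/2}\le\delta/3 .
$$

For a linear isometry $O:H\to\mathbb R^d$, define

$$
f_J(x)=\langle g_J+\sigma\bar n_J,O^\top x\rangle-\delta k(J),\qquad
F(x)=\max\Big\{\chi\max_Jf_J(x),\ -\chi\epsilon,\ G(\|x\|-2B)\Big\}.
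$$

This function is convex and $G$-Lipschitz. It attains its minimum $-\chi\epsilon$ at $Op_*$. A term $\chi f_J$ can attain the maximum only if $\|x\|\le B'$.

The oracle selects the first maximizing term in a fixed order. If that term is $\chi f_J$, it draws $j$ uniformly from $\{1,\dots,D\}$ and returns $\chi O(g_J+\sigma n_{(J,j)})$. We say that it *delivers* the atom $(J,j)$. Otherwise it returns the exact gradient of the selected term, which is $0$ or $Gx/\|x\|$. Assumptions 4.1 and 4.2 hold.

**Step 4: Queries stay near the span of earlier answers.** For a query or output $v$, let $Z_v$ be the set of atoms delivered at the queries $w\prec v$. Let

$$
Y_v=\operatorname{span}\{g_J+\sigma n_{(J,j)}:(J,j)\in Z_v\}.
$$

Choose $O$ uniformly at random. We claim that, with probability tending to $1$ as $d\to\infty$, uniformly over algorithms,

$$
\operatorname{dist}(O^\top x_v,Y_v)\le\|x_v\|\,D^{-1/2}\qquad\text{for all }v. \tag{12}
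$$

A *transcript* assigns to each query an atom or one of the two remaining terms of $F$. Fix a transcript and the random bits, and feed the algorithm the answers that the transcript prescribes, reading $0/\|0\|$ as $0$. Then $Y_v$ is deterministic. By transitivity of $\prec$, the point $x_v$ is a function of $O|_{Y_v}$.

Given this restriction, $O$ is a uniform isometry from $Y_v^\perp$ into $(OY_v)^\perp$. The conditional expectation of the squared distance in (12) is therefore at most $\|x_v\|^2\dim H/(d-\dim H)$. The number of transcripts is finite and independent of $d$. By Markov's inequality and a union bound, (12) holds for all transcripts simultaneously with probability tending to $1$. This includes the transcript that actually occurs.

From now on, assume (12). Let $p_v$ be the projection of $O^\top x_v$ onto $Y_v$. Whenever $\|x_v\|\le B'$,

$$
\big|f_J(x_v)-\langle g_J,p_v\rangle+\delta k(J)\big|\le\delta/3\qquad\text{for every }J. \tag{13}
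$$

**Step 5: No query gets ahead.** We prove the following statement by induction on $t$.

> If the oracle selects the piece $(t',Z)$ at $v=(t,i)$, then $t'\le t$ and $Z\subseteq Z_v$.

Assume this for all $w\prec v$. We first derive two facts, which also apply when $v$ is the output.

*The pair $(t,Z_v)$ is a piece.* An atom delivered in step $t-k$ was born no later than $t-k$. Since $q$ is nonincreasing, its weights satisfy $b_{t+l}\le q_{k+l}$. There are at most $\nu_k$ such atoms, so (10) holds.

*For $t\le t'\le T+1$, the vector $m_{t'}-\sum_{a\in Z_v}b_{t'}(a)n_a$ is orthogonal to $Y_v$.* Take $a_0=(J,j)\in Z_v$ with $J=(s,Z)$. By induction and transitivity, $Z\subseteq Z_v$. The inner product of our vector with $g_J+\sigma n_{a_0}$ is then

$$
R_{t'-s}+\sum_{a\in Z}b_s(a)\,b_{t'}(a)-\sigma b_{t'}(a_0),
$$

which vanishes by (11).

Now suppose that $(t',Z)$ is selected at $v$. Then $\|x_v\|\le B'$, so (13) applies. By induction, $n_a\perp Y_v$ for every $a\notin Z_v$. Deleting such an atom from $Z$ would preserve $\langle g_J,p_v\rangle$ and lower $k(J)$ by one. By (13), this would strictly increase $f_J(x_v)$. Hence $Z\subseteq Z_v$.

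Suppose that $t'>t$, and let $Z^-=\{a\in Z_v:\langle n_a,p_v\rangle\le0\}$. Orthogonality and monotonicity of the weights give

$$
\langle g_{(t',Z)},p_v\rangle=\sum_{a\in Z_v\setminus Z}b_{t'}(a)\langle n_a,p_v\rangle\le\sum_{a\in Z_v\setminus Z^-}b_t(a)\langle n_a,p_v\rangle=\langle g_{(t,Z^-)},p_v\rangle .
$$

The pair $(t,Z^-)$ is a piece, and $k(t,Z^-)\le k(t',Z)-1$. By (13), it has a strictly larger value at $x_v$. This contradiction completes the induction.

**Step 6: The output.** Let $v=(T+1,1)$. If $\|x_v\|\ge2B$, then $F(x_v)\ge0$. Otherwise, take $J=(T+1,Z_v)$. Then $\langle g_J,p_v\rangle=0$, and (13) gives $F(x_v)\ge-\chi\delta(N+1)(T+2)$. In both cases the error is at least

$$
\chi\big(\epsilon-\delta(N+1)(T+2)\big).
$$

The error is nonnegative when (12) fails. Average over $O$, and then let $d\to\infty$, $\delta\to0$ and $\chi\to1$, in that order. This proves the bound. The final claim follows by letting $T\to\infty$ and then $L\to\infty$. ∎

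**Completion of the proof of Theorem 4.3.** Rescale so that $G^2+\sigma^2=1$.

If $\tau\alpha\le\pi/2$, take $R$ and $q$ from Appendix A. They are nonnegative and nonincreasing by Lemma A.1. The kernel $R$ is positive semidefinite because its Fourier series is $|\phi|^2$. Since $q_k=0$ for $k\ge\tau$, the sums $\Lambda_l$ do not depend on $M$, and (6) gives (9). Finally, $\rho=\phi(1)^2=\sin^2A$.

If $\tau\alpha>\pi/2$, let $R^*,q^*$ be the sequences for the angle $\pi/(2\tau)$. Put $r=\sigma/\cos^\tau(\pi/2\tau)<1$, and set

$$
q_l=rq_l^*,\qquad R_l=r^2R^*_l+(1-r^2)\mathbf 1\{l=0\}.
$$

By (6), these sequences satisfy (9) with equality. The other hypotheses are inherited, and $\rho=1=\sin^2A$.

In both cases, apply Lemma C.1 with $L=\tau-1$. ∎

## Appendix D. Proof of Theorem 4.4 and the Baseline Bounds

The upper bound in (3) follows from Theorem 4.3. Below we use the fact that $\theta^{|s-t|}$ is positive semidefinite for $0<\theta<1$.

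**Lower bound in (3).** The case $A=\pi/2$ follows from Theorem 4.3. Otherwise, rescale as before and let $R^\circ,q^\circ$ be the sequences of Appendix A. Put $I=\sum_lq_l^\circ=\sigma-\cos A$ and $\beta=(\cos A)/M$. For $\chi\in(0,1)$ and small $\varepsilon>0$, set $r=1-\varepsilon$ and

$$
q_l=\chi q_l^\circ+\varepsilon\beta r^l,\qquad R_l=\chi^2R_l^\circ+\tfrac12\varepsilon\beta r^l\cos A .
$$

We have $\sum_k\nu_kr^{2k}\le M/(2\varepsilon)$. For $l\ge1$, monotonicity gives $\sum_kq^\circ_{k+l}\le\tau q_l^\circ$. Using (6), we obtain for $l\ge1$

$$
R_l+\Lambda_l\le(\chi^2\sigma+\varepsilon\beta\tau)\,q_l^\circ+\varepsilon\beta r^l\Big(\frac{\cos A}2+I+\frac{M\beta}2\Big).
$$

The last bracket equals $\sigma$. So the right side is at most $\sigma q_l$ once $\varepsilon\beta\tau\le\chi(1-\chi)\sigma$. Also, $R_0+\Lambda_0=\chi^2G^2+O(\varepsilon)\le G^2$ for small $\varepsilon$. Lemma C.1 therefore applies, with

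$$
\rho=\chi^2\sin^2A+\Big(1-\frac\varepsilon2\Big)\frac{\cos^2A}{M}.
$$

Let $\varepsilon\to0$ and then $\chi\to1$.

**Lower bound in (4).** Take $q_l=G^2\theta^l/\sigma$ and $R_l=R_0\theta^l$, where

$$
R_0=G^2-\frac{G^4}{\sigma^2}\sum_k\nu_k\theta^{2k}=G^2\Big(1-\frac{\theta+(M-1)\theta^{2\tau-1}}{M(1+\theta)}\Big)>0 .
$$

Then (9) holds with equality. Since $G^2/(1-\theta)=G^2+\sigma^2/M$,

$$
\rho=R_0\,\frac{1+\theta}{1-\theta}=G^2+\frac{\sigma^2}M+\frac{M-1}M\,G^2\sum_{k=1}^{2\tau-2}\theta^k .
$$

**Upper bound in (4), and guarantee (1).** Let $x_v=-\eta\sum_{w\prec v}y_w$. Write $v\parallel w$ when $v$ and $w$ are distinct and incomparable. Completing the square gives

$$
\sum_v\langle y_v,x_v-x_*\rangle\le\frac{B^2}{2\eta}+\frac\eta2\sum_v\Big(\|y_v\|^2+\sum_{w\parallel v}\langle y_v,y_w\rangle\Big).
$$

If $v\parallel w$, neither query point depends on $\xi_v$ or $\xi_w$. Hence $\mathbb E\langle y_v,y_w\rangle\le G^2$. Each $v$ has at most $(M-1)(2\tau-1)$ incomparable queries, so the last bracket has expectation at most $MV$, where $V$ denotes (1). Optimizing $\eta$ and averaging as in Appendix B gives error at most $B\sqrt{V/T}$. ∎

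**Training without a local tier.** Suppose that $(s,j)\prec(t,i)$ only when $s\le t-\tau$. Then $\nu_k=0$ for $k<\tau$. Take the Fejér kernel $R_l=G^2(1-l/\tau)_+$ and $q_l=R_l/\sigma$. All the $\Lambda_l$ vanish, so Lemma C.1 gives $(G^2+\sigma^2)/S_M\ge\tau G^2$. Minibatch SGD with one update every $\tau$ steps gives $(G^2+\sigma^2)/S_M\le\tau(G^2+\sigma^2/M)$. Therefore $\sup_MS_M=(G^2+\sigma^2)/(\tau G^2)$. ∎
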